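# Mediating Coincident Peak Shaving: Private Alerts and Correlated Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coincident peak charge bills each electricity customer for its demand at the time of the system peak. Customers then shift demand partly to influence when the peak occurs, and in the game of Chen, Sethuraman and Xu the resulting waste can be proportional to the number $N$ of customers. We ask how much of this waste an adviser can remove through private, non-binding recommendations. We use their two-period model with quadratic penalties and complete information, and assume that total flexibility exceeds the baseline imbalance. For large populations with bounded parameters and non-vanishing heterogeneity, we construct an exact correlated equilibrium whose total excess cost, divided by the peak price, is at most $\Lambda+O(N^{-1/3})$. Here $\Lambda$ is explicit and bounded independently of $N$. For replicas of a fixed heterogeneous population, we prove that the minimum over all correlated equilibria is $\Lambda+\Theta(N^{-1/3})$. We also show that a finitely supported correlated equilibrium exists exactly when every customer is economically capable of leveling its own demand.

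## I. Introduction

Transmission lines and substations are sized for the hour in which they carry the most power. Many system operators recover the cost of this capacity through a coincident peak (CP) charge, which depends on what each customer draws during that hour. The Texas 4CP program is a prominent example, and large customers are known to respond to it [Zarnikau and Thal, 2013; Baldick, 2018].

When enough customers respond, their decisions determine which hour is the peak. Chen et al. [2025] model this as a game with two periods. If every customer is flexible enough, there is an equilibrium in which each one levels its own demand. The system peak is then as low as possible, but much of the effort cancels: morning-heavy customers pay to move into the evening while evening-heavy customers pay to move into the morning. Duplicating the population doubles the waste.

In practice, many customers buy peak alerts from third parties. In simulations, Zhang et al. [2026] find that common alerts can cause herding and that varied alerts do better. An alert service cannot change the tariff or make payments, but it can say different things to different customers. This suggests a question: *How much of the waste in the CP shaving game can be removed by advice alone, when every customer is free to ignore it?*

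### A. Summary of main contributions and implications

We model advice as a correlated equilibrium of the $N$-agent, two-period game with quadratic penalties. The adviser knows the agents' parameters. All results concern the contested regime, in which total flexibility exceeds the baseline imbalance.

We first study advice with finitely many recommendations. It can be an equilibrium if and only if every agent is capable, in the sense of Chen et al. [2025]. Call a population regular if its parameters are bounded and its heterogeneity does not vanish. In a large regular population whose agents are capable with a uniform margin, two recommendations per agent reduce the excess cost from order $N$ to a constant (Theorem 1).

We then drop the capability assumption. Every large regular population has a correlated equilibrium with normalized excess cost at most $\Lambda+O(N^{-1/3})$, where $\Lambda$ is an explicit integral (Theorem 2). The adviser usually keeps a random gap between the two periods, just wide enough that nobody wants to overturn the peak. A few alerted agents create this gap. They comply because an alert may also signal a rare close contest, in which their compliance affects the peak period.

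For replicas of a fixed heterogeneous population, we prove that neither the constant $\Lambda$ nor the exponent $1/3$ can be improved (Theorem 3). We also identify the limiting distribution of the gap under optimal advice.

Within this model, the results offer three takeaways for operators:

- In a large regular population, private advice can remove all but a bounded amount of waste under the existing tariff.
- A perfectly level system is a poor target. Only the equilibrium that is worst for every customer achieves it.
- In a replicated population, the unavoidable cost is set by the customers most tempted to move the peak. It does not grow with their number.

### B. Related work

Three lines of work bear on our results: (i) CP games, (ii) the value of mediation, and (iii) related constructions.

**CP games.** Our model is that of Chen et al. [2025], who study pure strategies. Shah and Marden [2025] compare coincident and individual peak charges using approximate Nash equilibria. Zhang et al. [2026] study learning dynamics and information providers, and note that a Nash equilibrium may fail to exist. They leave the equilibrium implications of alerts for future work. To our knowledge, correlated equilibria of the CP shaving game have not been studied.

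**The value of mediation.** Correlated equilibrium is due to Aumann [1974], and Ashlagi et al. [2008] quantify its welfare benefits. Mediation adds nothing in linear Cournot markets [Liu, 1996], in games with a smooth strictly concave potential [Neyman, 1997], or in nonatomic games with a convex cost potential [Koessler et al., 2021]. The CP game is a Cournot game whose price is a step function, and here the conclusion is very different. Mitsche et al. [2013] find optimal mediators for a binary-action El Farol game. Kearns et al. [2015] implement approximate equilibria when each player has little effect on the others. That condition fails here, because one agent can change everyone's bill.

**Related constructions.** Bounding a distribution function by deviation constraints and then attaining the bound is a familiar method in auction theory; see Feldman et al. [2016]. Using rare secret recommendations to sustain obedience is an idea found in Rahman [2012], in a setting with transfers. We also use dependent rounding [Ageev and Sviridenko, 2004; Gandhi et al., 2006] and the classical device of hiding a number by adding uniform noise modulo one.

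## II. Model and Preliminaries

Agent $i\in\{1,\dots,N\}$ has positive baseline demands $X_{i,1},X_{i,2}$ and shifts $x_i\in\mathbb R$ from period 2 to period 1. The system demands are $S_1=\sum_i(X_{i,1}+x_i)$ and $S_2=\sum_i(X_{i,2}-x_i)$, with average $S$. Period 1 is the CP period if $S_1\ge S_2$, and period 2 otherwise. The agent pays $\pi>0$ per unit of its demand in the CP period, plus a penalty $\alpha_ix_i^2$ with $\alpha_i>0$.

Following Chen et al. [2025], the critical point and balance point of agent $i$ are
$$r_i=\frac{\pi}{2\alpha_i},\qquad b_i=\frac{X_{i,2}-X_{i,1}}2 .$$
The agent is *capable* if $|b_i|\le r_i$. We write $R=\sum_ir_i$ and $b=\sum_ib_i$.

**Definition 1.** *Contested games and stakes.* The game is *contested* if $|b|<R$. In that case, put
$$g=-\frac bR,\qquad s_i=-gr_i-b_i,\qquad y_i=x_i+gr_i,\qquad z_i=s_i+y_i,\qquad Y=\sum_iy_i .$$
We call $s_i$ the *stake* of agent $i$.

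All games below are contested, and we treat $y_i$ as the action. The stakes sum to zero, and they all vanish exactly when the numbers $\alpha_ib_i$ coincide. The quantity $z_i=x_i-b_i$ is half the difference between the agent's demands in periods 1 and 2. Likewise $Y=\sum_iz_i=(S_1-S_2)/2$, so the system peak is $S+|Y|$.

Let $\sigma(Y)=1$ for $Y\ge0$ and $\sigma(Y)=-1$ otherwise. Expanding the penalty shows that agent $i$'s cost is a constant plus $\pi c_i$, where
$$c_i(y)=z_i\big(\sigma(Y)-g\big)+\frac{y_i^2}{2r_i}.\tag{1}$$
The sum of the $c_i$ is $|Y|-gY+\sum_iy_i^2/(2r_i)$. Since $|g|<1$, the unique centralized optimum is $y=0$. Its total cost is $\pi(S+g^2R/2)$.

**Definition 2.** *Correlated equilibrium and excess cost.* A distribution of $y$ with finite second moments is a *correlated equilibrium* (CE) if no agent $i$ can lower $\mathbb Ec_i$ by replacing $y_i$ with a measurable function of $y_i$ [Aumann, 1974; Hart and Schmeidler, 1989]. Its *excess cost* is $L=D+W$, where
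$$D=\mathbb E\big(|Y|-gY\big),\qquad W=\sum_i\frac{\mathbb Ey_i^2}{2r_i}.$$

The efficiency loss ratio of Chen et al. [2025] is then $P=1+L/(S+g^2R/2)$. If agent $i$ adds $\delta$ to its action, $c_i$ changes by
$$(z_i+\delta)\big[\sigma(Y+\delta)-\sigma(Y)\big]+\delta\Big(\sigma(Y)-g+\frac{y_i}{r_i}\Big)+\frac{\delta^2}{2r_i}.\tag{2}$$
A recommendation is *obedient* if (2) has nonnegative conditional mean for every $\delta$. A scheme whose recommendations are all obedient is a CE.

**Definition 3.** *Regular populations and replicas.* For $B\ge2$, a population is *$B$-regular* if
$$\frac1B\le r_i\le B,\qquad |s_i|\le B,\qquad |g|\le1-\frac1B,\qquad \frac1N\sum_is_i^2\ge\frac1B .$$
The *$n$-fold replica* of a population contains $n$ copies of each of its agents.

Replication preserves $g$ and the stakes. Hence the replicas of a population with some nonzero stake are all $B$-regular for a single $B$.

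## III. Equilibrium Analysis of the Mediated Game

In this section, we identify the worst equilibrium and determine when finite advice is possible.

### A. Game properties

We say that an agent *flattens* if it chooses $z_i=0$, that is, $x_i=b_i$. In the *flat profile*, every agent flattens.

**Proposition 1.** *Perfect peak shaving is the worst outcome.* In every CE of a contested game, $\mathbb Ec_i\le s_i^2/(2r_i)$ for each $i$. This bound is the value of $c_i$ at the flat profile. Moreover, a CE whose peak is almost surely $S$ must be the flat profile.

*Sketch of the proof.* An agent that flattens does not care which period is the peak, so it can guarantee the stated cost. At a tie, any agent with $z_i>0$ gains by breaking the tie. The full proof is in Appendix A. ∎

When all agents are capable, the flat profile is the equilibrium found by Chen et al. [2025]. In a $B$-regular population its excess cost is at least $N/(2B^2)$.

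### B. Finite advice

**Theorem 1.** *Finitely supported equilibria.*

1. A contested game has a finitely supported CE if and only if every agent is capable.
2. For $B\ge2$ and $\kappa\in(0,1)$, there are $C$ and $N_0$ with the following property. Every $B$-regular population with $N\ge N_0$ and $|b_i|\le(1-\kappa)r_i$ for all $i$ has a CE with $L\le C$ that uses at most two recommendations per agent.

*Sketch of the proof.* A non-capable agent never flattens, which rules out ties. With finite support, every agent is then locally a price taker, and adding their first-order conditions gives a contradiction. For part 2, the adviser tells everyone to flatten with probability of order $1/N$. Otherwise it tells only a few agents to flatten, and their moves fix the peak period. The full proof is in Appendix B. ∎

Part 1 implies that a contested game with a non-capable agent has no pure Nash equilibrium. In particular, when $|b|<R$, the profiles listed for the non-concave case in Theorem 1 of Chen et al. [2025] are not equilibria. Section VI shows the profitable deviation in their example.

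## IV. Optimal Private Alerts

We now allow non-capable agents and look for the smallest gap that protects the centralized optimum.

### A. The deterrence distribution

Suppose that agent $i$ plays $y_i=0$ and that $\mathbb E\sigma(Y)=g$. By (2), a deviation $\delta=-v$ with $0<v<s_i$ costs $v^2/(2r_i)$, and it saves $2(s_i-v)$ whenever $0\le Y<v$. To deter it, that event must be rare enough.

**Definition 4.** *Deterrence distribution.* Suppose that some stake is nonzero. For $v>0$, let
$$p_\pm=\frac{1\pm g}2,\qquad \phi_\pm(v)=\min_{i:\ \pm s_i>v}\ \frac{v^2}{4r_i(\pm s_i-v)},$$
where an empty minimum is $\infty$. Let $Y^*$ be the random variable with
$$\Pr(\pm Y^*\ge v)=\big(p_\pm-\phi_\pm(v)\big)^+\qquad(v>0),$$
and let $\Lambda=\mathbb E(|Y^*|-gY^*)$. Explicitly,
$$\Lambda=(1-g)\int_0^\infty\big(p_+-\phi_+(v)\big)^+dv+(1+g)\int_0^\infty\big(p_--\phi_-(v)\big)^+dv.\tag{3}$$

Each $\phi_\pm$ increases continuously from $0$ to $\infty$ on the interval where it is finite. So $Y^*$ is well defined, has no atoms, and satisfies $|Y^*|\le\max_i|s_i|$. It follows that $0<\Lambda\le2\max_i|s_i|$. Replication does not change $\Lambda$.

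### B. Implementing the gap

The adviser controls no load, so the agents must create the gap themselves. Those who do are moving demand toward the peak period, and they must be given a reason to do so.

**Theorem 2.** *Nearly efficient advice.* For every $B\ge2$, there are $C$ and $N_0$ such that each $B$-regular population with $N\ge N_0$ has a CE with
$$L\le\Lambda+CN^{-1/3}.$$
In this CE, almost surely, every shift is within $CN^{-1/3}$ of its centralized value and the peak is at most $S+C$. All but three agents have at most two possible recommendations.

*Sketch of the proof.* An alert asks an agent to move against its stake by an amount of order $N^{-1/3}$. Usually, on the order of $N^{1/3}$ agents are alerted, and their moves add up to approximately $Y^*$. With probability $N^{-2/3}$, about half of all agents are alerted, their moves nearly cancel, and $Y$ is uniform on an interval around zero. An alerted agent assigns comparable probabilities to these two situations. Its chance of deciding the peak in the second makes up for its loss in the first. Three further agents absorb rounding errors. The full proof is in Appendix C. ∎

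The equilibrium is exact, and the population may contain any share of non-capable agents. If there is even one, Theorem 1 shows that some agent must have infinitely many possible recommendations.

## V. Impact of Advice on Efficiency and Peak Shaving

We next show that no other advice does essentially better in a replicated population.

**Theorem 3.** *Sharp efficiency loss.* Fix a contested population with some nonzero stake. There are $c,C>0$ such that all its sufficiently large replicas, with $N$ agents, satisfy
$$\Lambda+cN^{-1/3}\ \le\ \inf_{\mathrm{CE}}L\ \le\ \Lambda+CN^{-1/3}.$$
If $L\to\Lambda$ along a sequence of CEs with $N\to\infty$, then $Y\to Y^*$ in distribution, and the expected excess peak $\mathbb E|Y|$ tends to $\mathbb E|Y^*|$.

*Sketch of the proof.* Let $\omega=\sqrt{W/N}$ measure a typical agent's distance from its centralized shift. Deterrence gives $D\ge\Lambda-O(\omega)$. Obedience limits how much a recommendation can reveal about the peak period, which gives $D=O(N\omega^{3/2})$. Together these force $\omega$ to be at least of order $N^{-2/3}$. The full proof is in Appendix D. ∎

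The two terms have different origins. The constant $\Lambda$ is the cost of keeping the periods apart. The term of order $N^{-1/3}$ is the cost of persuading the agents to create that gap. Under the best advice $P=1+\Theta(1/N)$, whereas the flat profile has a fixed ratio $P>1$.

## VI. Numerical Example

Suppose that one type, with parameters $r$ and $s=|s_i|$, attains the minimum defining $\phi_\pm$. With $p=p_\pm$, the corresponding integral in (3) equals
$$pv-\frac1{4r}\Big(s^2\ln\frac{s}{s-v}-sv-\frac{v^2}2\Big),\qquad v=2\sqrt{rp(rp+s)}-2rp .$$

We apply this formula to $n$-fold replicas of two examples from Chen et al. [2025]. Both have $\pi=1$ and baseline demands $(3,10)$ and $(6,3)$.

| Penalty parameters | $g$ | Stakes | Excess cost of their profile, replicated | $\Lambda$ | Limiting excess peak |
|---|---|---|---|---|---|
| $(0.1,\,0.2)$ | $-4/15$ | $\mp13/6$ | $1.408\,n$ | $1.290$ | $1.443$ |
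| $(0.1,\,0.5)$ | $-1/3$ | $\mp11/6$ | $1.067\,n$ | $0.962$ | $1.188$ |

In the first case, both types are capable, and the flat equilibrium has $P=1.125$ for every $n$. Optimal advice gives $P\approx1+0.114/n$ for large $n$. In the limit, the whole advised population wastes less than one pair of agents does in the flat equilibrium.

In the second case, the second type is non-capable, and the reported shifts are $(3,-1)$. The system is tied, and the second agent has demands $(5,4)$. An arbitrarily small move lowers its charge from $5$ to about $4$, so this profile is not an equilibrium. Theorem 3 still applies and gives $P\approx1+0.085/n$ under optimal advice.

## VII. Discussion and Conclusion

The waste in the CP shaving game comes from competition over the timing of the peak. In large regular populations, private advice can nearly end this competition by accepting a bounded increase in the peak. For replicated populations, we have determined the limiting cost of doing so and the order of convergence to it.

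The analysis has several limitations. It uses two periods, quadratic penalties and no exogenous demand noise. The adviser must know the parameters and commit to its randomization, and the agents must control their demand precisely. The thresholds $N_0$ are not optimized, so the table gives limits and makes no prediction for small systems. The lower bound is proved only for replicas. Finally, advice creates a good equilibrium without removing the others, and we do not address how customers would come to coordinate on it.

## References

Ageev, A. and Sviridenko, M. (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Combinatorial Optimization*, 8.

Ashlagi, I., Monderer, D., and Tennenholtz, M. (2008). On the value of correlation. *J. Artificial Intelligence Research*, 33.

Aumann, R. (1974). Subjectivity and correlation in randomized strategies. *J. Mathematical Economics*, 1.

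Baldick, R. (2018). Incentive properties of coincident peak pricing. *J. Regulatory Economics*, 54.

Chen, L., Sethuraman, J., and Xu, B. (2025). Gaming on coincident peak shaving: equilibrium and strategic behavior. arXiv:2501.02792.

Feldman, M., Lucier, B., and Nisan, N. (2016). Correlated and coarse equilibria of single-item auctions. arXiv:1601.07702.

Gandhi, R., Khuller, S., Parthasarathy, S., and Srinivasan, A. (2006). Dependent rounding and its applications to approximation algorithms. *J. ACM*, 53.

Hart, S. and Schmeidler, D. (1989). Existence of correlated equilibria. *Mathematics of Operations Research*, 14.

Kearns, M., Pai, M., Rogers, R., Roth, A., and Ullman, J. (2015). Robust mediators in large games. arXiv:1512.02698.

Koessler, F., Scarsini, M., and Tomala, T. (2021). Correlated equilibria in large anonymous Bayesian games. arXiv:2107.06312.

Kulpa, W. (1997). The Poincaré–Miranda theorem. *American Mathematical Monthly*, 104.

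Liu, L. (1996). Correlated equilibrium of Cournot oligopoly competition. *J. Economic Theory*, 68.

Mitsche, D., Saad, G., and Saia, J. (2013). The power of mediation in an extended El Farol game. arXiv:1307.7122.

Neyman, A. (1997). Correlated equilibrium and potential games. *International J. Game Theory*, 26.

Rahman, D. (2012). But who will monitor the monitor? *American Economic Review*, 102.

Shah, V. and Marden, J. (2025). Playing with peaks: a game-theoretic comparison of electricity pricing mechanisms. arXiv:2511.10854.

Zarnikau, J. and Thal, D. (2013). The response of large industrial energy consumers to four coincident peak (4CP) transmission charges in the Texas (ERCOT) market. *Utilities Policy*, 26.

Zhang, Q., Zhao, S., Diao, L., Byers, C., Chen, Y., Cansever, D., and Xie, L. (2026). Modeling coincident peak pricing in electricity markets: challenges and peak shaving effectiveness. arXiv:2605.16794.

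## Appendix A. Proof of Proposition 1

For a CE, define
$$\mu_i=\mathbb E[\sigma(Y)-g\mid y_i],\qquad m_i=-\mu_i-\frac{y_i}{r_i}.$$
An agent may deviate by $\delta$ on any measurable set of recommendations. So (2) gives, for each fixed $\delta$ and almost surely,
$$(z_i+\delta)\,\mathbb E[\sigma(Y+\delta)-\sigma(Y)\mid y_i]-\delta m_i+\frac{\delta^2}{2r_i}\ge0.\tag{4}$$

**Lemma 1.** *Consequences of obedience.* In every CE:

- (i) $z_im_i\ge0$ almost surely.
- (ii) On the event $Y=0$, almost surely all $z_i$ vanish.
- (iii) $D=\sum_i\mathbb E[y_i\mu_i]$.

*Proof.* (i) Let $\delta$ be rational and strictly between $0$ and $-z_i$. The first term of (4) is nonpositive because $\sigma$ is nondecreasing. Divide by $|\delta|$ and let $\delta\to0$.

(ii) Letting rational $\delta\uparrow0$ in (4) gives $z_i\Pr(Y=0\mid y_i)\le0$. Thus all $z_i\le0$ almost surely on $\{Y=0\}$. On that event they also sum to zero.

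(iii) Write $|Y|-gY=\sum_iy_i(\sigma(Y)-g)$ and condition the $i$th term on $y_i$. ∎

*Proof of Proposition 1.* By (1), the action $y_i=-s_i$ gives $c_i=s_i^2/(2r_i)$ whatever the others do. This proves the first claim. A peak equal to $S$ means $Y=0$, so the second claim follows from Lemma 1(ii). ∎

## Appendix B. Proof of Theorem 1

When $z_i=0$, expression (2) becomes
$$\delta\,\sigma(Y+\delta)+\delta\frac{b_i}{r_i}+\frac{\delta^2}{2r_i}.\tag{5}$$

*Proof of part 1.* If all agents are capable, (5) is nonnegative at $Y=0$. So the flat profile is a CE.

Conversely, suppose that $|b_j|>r_j$ and that a finitely supported CE exists. For small $\delta$ of sign opposite to $b_j$, expression (5) for agent $j$ is negative for every $Y$. Hence $z_j\ne0$ throughout the support, and Lemma 1(ii) gives $Y\ne0$ there. In particular, $D>0$.

Since the support is finite, sufficiently small deviations never change $\sigma(Y)$. Then (4) forces $m_i=0$, that is, $\mu_i=-y_i/r_i$. Lemma 1(iii) gives $D=-2W\le0$, a contradiction. ∎

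*Proof of part 2.* Put $s_0=1/(4B^2)$. Regularity gives $\sum_is_i^+=\frac12\sum_i|s_i|\ge N/(2B^2)$. Hence at least $k=\lfloor N/(4B^3)\rfloor$ agents have $s_i\ge s_0$. Choose a set $I_-$ of $k$ such agents. In the same way, choose a set $I_+$ of $k$ agents with $s_i\le-s_0$. Let
$$\ell=\lceil(B+2)/s_0\rceil,\qquad q=\frac{2\ell}{\kappa k},$$
and take $N$ large.

For a parameter $|\lambda|\le\ell/k$, the adviser uses three states. With probability $q$, it tells everyone to flatten. With probability $(1-q)(p_\pm\pm\lambda)$, the state is $\pm$, and it tells a uniformly random $\ell$-subset of $I_\pm$ to flatten. An agent not told to flatten is told $y_i^0=-r_i\mu_i^0$. Here $\mu_i^0+g$ is the mean sign of the state, conditional on that agent not being told to flatten.

Within the states $\pm$, the mean sign is $g+2\lambda$. The conditioning removes probability at most $\ell/k$, so $|\mu_i^0-2\lambda|\le2\ell/k$. By the intermediate value theorem, we may choose $\lambda$ so that $\sum_iy_i^0=0$. Also $|y_i^0|\le4B\ell/k$.

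In state $\pm$, $Y$ is therefore the sum of $-s_i-y_i^0$ over the selected agents. For large $N$,
$$B+1\le\pm Y\le\ell(B+1).$$
So $\sigma(Y)$ equals the sign of the state.

Consider an agent told $y_i^0$. The second term of (2) has conditional mean zero. The first term could be negative only if $\delta$ and $z_i+\delta$ had opposite signs. In that case $|\delta|<|z_i|\le B+1$, so the peak period does not change. The recommendation is obedient.

An agent told to flatten assigns probability $w\le\ell/(kq)=\kappa/2$ to the states $\pm$. In the remaining state $Y=0$. The conditional mean of (5) is thus at least
$$(1-w)|\delta|-w|\delta|-(1-\kappa)|\delta|\ge0 .$$

Finally, the state in which everyone flattens contributes $q\sum_is_i^2/(2r_i)=O(1)$ to $L$. In the other states, both $|Y|$ and $\sum_iy_i^2$ are $O(1)$. All constants depend only on $B$ and $\kappa$. ∎

## Appendix C. Proof of Theorem 2

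*Overview of the proof:* We choose a random target $U$ for the gap, together with recommendations that satisfy first-order conditions. We couple the recommendations so that their sum is close to $U$, and equal to $U$ whenever a near tie is possible. We then rule out all deviations and bound the cost.

We use the Poincaré–Miranda theorem [Kulpa, 1997]: a continuous map $(\Psi_1,\Psi_2)$ on a rectangle has a zero if, for $j=1,2$, the function $\Psi_j$ is nonpositive on one side perpendicular to axis $j$ and nonnegative on the other. We also use the following standard fact.

**Lemma 2.** *Dependent rounding.* Given finitely many $\theta_i\in[0,1]$ and weights $w_i\in\mathbb R$, there are random $\chi_i\in\{0,1\}$ with $\mathbb E\chi_i=\theta_i$ and $|\sum_iw_i(\chi_i-\theta_i)|\le\max_i|w_i|$. Their law can be chosen measurably in $\theta$.

*Proof.* While at least two coordinates are fractional, move the first two along a line that preserves $\sum_iw_i\theta_i$. Go to one of the two points where the line leaves the unit square, with probabilities that preserve the mean. Each step makes another coordinate integral. If one fractional coordinate remains, round it at random while preserving its mean. ∎

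**Step 1: Constants and target.** As shown in Appendix B, some stake is at least $s_0$ and some stake is at most $-s_0$. Hence $\phi_\pm(v)\le Bv^2/(4(s_0-v))$ for $v<s_0$. Since $p_\pm\ge1/(2B)$, the number $\Lambda$ lies between two positive constants depending only on $B$.

By (1), an action with $|y_i|\le1$ has $c_i\le2(B+1)+B/2$. An arbitrary action $y'$ has $c_i\ge y'^2/(2B)-2(B+|y'|)$. So there is $\delta_0=\delta_0(B)$ such that no deviation with $|\delta|>\delta_0$ is profitable when $|y_i|\le1$. Put
$$a=\max\{B\delta_0,\ 16B(B+1)/\Lambda\},\qquad q=N^{-2/3},\qquad \eta=C_1N^{-1/3}.$$
We take $C_1$ large in terms of $B$, and then $N$ large. Constants in $O(\cdot)$ depend only on $B$, and not on $C_1$. Two more parameters range over the rectangle
$$|\lambda|\le\frac{qB}a,\qquad \frac{a\Lambda}{2B^2}\le hN^{1/3}\le8aB\Lambda.\tag{6}$$

The adviser draws a state and a target $U$ as follows.

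- With probability $1-q$, the state is *calm*. A sign $\pm$ is drawn with probability $p_\pm\pm\lambda$, and $U=\pm(M_\pm+\eta)$. Here $M_\pm$ has the law of $|Y^*|$ given $\pm Y^*>0$.
- With probability $q$, the state is *close*, and $U$ is uniform on $[-a(1-g),a(1+g)]$. This interval contains $[-\delta_0,\delta_0]$.

The mean of $\sigma(U)-g$ is $2\lambda$ in the calm state and $0$ in the close state. Set $\bar u=\mathbb EU=O(1)$ and
$$d=\mathbb E(|U|-gU)=\Lambda+O(\eta)\in[\Lambda/2,2\Lambda].$$

**Step 2: Recommendations.** Given the state and $U$, each agent in $I=\{4,\dots,N\}$ is alerted with probability
$$\theta_i=q/8+\beta_iU\quad\text{(calm)},\qquad \theta_i=1/2+\beta_iU\quad\text{(close)}.$$
It is told $y_i^1$ if alerted and $y_i^0$ otherwise.

For either message, let $Q$ be its probability and let $A=\mathbb E[(\sigma(U)-g)\mathbf 1_{\text{message}}]$. Let $K$ be twice the density at $U=0$ of the joint law of $U$ and that message. We impose the first-order condition
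$$A+K(s_i+y)+Qy/r_i=0\tag{7}$$
on the recommended action $y$. Both messages have $K=q/(2a)$. With $\bar\theta=(1-q)q/8+q/2$, the other quantities are
$$\begin{aligned}\text{alert:}\quad&Q=\bar\theta+\beta_i\bar u,& A&=2\lambda(1-q)\,q/8+\beta_id,\\ \text{no alert:}\quad&Q=1-\bar\theta-\beta_i\bar u,& A&=2\lambda(1-q)(1-q/8)-\beta_id.\end{aligned}$$

Let $\bar s=O(1/N)$ be the average stake in $I$. Set $y_i^1=-h(s_i-\bar s)$, so that $\sum_Iy_i^1=0$. For the alert, (7) is linear in $\beta_i$ with coefficient $d+O(h)$, and we solve it for $\beta_i$. We then solve (7) for the other message to obtain $y_i^0$. Since $\lambda=O(q)$ and $q=O(h)$,
$$\beta_i=-\frac{qs_i}{2ad}+O(qh),\qquad y_i^0=-r_i\Big(2\lambda+\frac{qs_i}a\Big)+O(qh).\tag{8}$$

The choice of $a$ gives $|\beta_i|(B+1)\le q/8$ for large $N$. Hence $\theta_i\in[0,q/4]$ in the calm state. In the close state, $\theta_i=1/2+O(q)\in[1/4,3/4]$. The overall probability of an alert therefore lies in $[q/4,q]$.

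For the three remaining agents $j\le3$, define
$$y_j^0=-\frac{2\lambda(1-q)+qs_j/a}{q/a+1/r_j}.$$
These also satisfy the second estimate in (8).

**Step 3: Calibration.** We claim that some $(\lambda,h)$ in (6) solves
$$\Psi_1:=\frac12\sum_{i\in I}y_i^0+\sum_{j\le3}y_j^0=0,\qquad \Psi_2:=\sum_{i\in I}\beta_i(y_i^1-y_i^0)-1=0.\tag{9}$$
Both functions are continuous. By (8), every $y_i^0$ is negative at $\lambda=qB/a$ and positive at $\lambda=-qB/a$. Also by (8),
$$\Psi_2+1=\frac{hN^{1/3}}{2ad}\cdot\frac1N\sum_is_i^2+O(N^{-1/3}).$$
The leading term is at most $1/2$ at the smallest $h$ and at least $2$ at the largest. The Poincaré–Miranda theorem proves the claim, and we fix such a pair.

**Step 4: Coupling.** Given the state and $U$, draw the alerts by Lemma 2 with weights $w_i=y_i^1-y_i^0$. Put $H=4Bh$, so that $|w_i|\le H/2$, and let
$$\xi=U-\sum_{i\in I}y_i-\sum_{j\le3}y_j^0 .$$
By (9) and $\sum_Iy_i^1=0$, the conditional mean of $\xi$ is zero in the close state. In the calm state it is $-(1/2-q/8)\sum_Iy_i^0$. This is $O(q)$, because $\sum_Iy_i^0=-2\sum_{j\le3}y_j^0$. In both states, $\xi$ lies within $H/2$ of its conditional mean.

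Agent $j\le3$ is told $y_j=y_j^0+HV_j$, where $V_j$ is drawn as follows.

*Close state.* Let $t=1/2+\xi/H\in[0,1]$, and let $T_1$ be an independent uniform variable on $[0,1)$. Define
$$T_2=(t-T_1)\bmod1,\qquad T_3=\mathbf 1\{T_1\le t\},\qquad V_j=T_j-\tfrac12 .$$
Almost surely $T_1+T_2+T_3=t+1$. Therefore $H\sum_jV_j=\xi$ and $Y=U$.

Given $U$, each of $V_1$ and $V_2$ is uniform on $[-\frac12,\frac12]$. Since $\mathbb E[t\mid U]=1/2$, the variable $V_3$ takes the values $\pm\frac12$ with equal probability. Thus each $V_j$ has a symmetric law $\rho_j$ that does not depend on $U$.

*Calm state.* Put $\bar g=g+2\lambda$. Given $U$, draw each $V_j$ independently of the other messages, with density $1-\tau_jV(\sigma(U)-\bar g)$ with respect to $\rho_j(dV)$, where
$$\tau_j=\frac{H(q/a+1/r_j)}{(1-q)(1-\bar g^2)}=O(h).$$

The overall law of $V_j$ is then $\rho_j$. Conditional on $V_j=V$, the quantities in (7) are
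$$Q=1,\qquad K=q/a,\qquad A=(1-q)\big[2\lambda-\tau_jV(1-\bar g^2)\big].$$
The definitions of $y_j^0$ and $\tau_j$ make (7) hold at $y=y_j^0+HV$ for every $V$.

In the calm state, $Y-U=H\sum_jV_j-\xi=O(h)$. All recommendations are also $O(h)$. For large $C_1$ we therefore have, in both states,
$$|y_i|\le\eta/2,\qquad |Y-U|\le\eta/2,\qquad \sigma(Y)=\sigma(U).\tag{10}$$

**Step 5: Obedience.** Fix an agent $i$, one of its messages, and a deviation $|\delta|\le\delta_0$. Write $z=z_i$, and divide $A$ and $K$ by $Q$ so that they are conditional quantities. Let $J_{\rm calm}$ and $J_{\rm close}$ be the contributions of the two states to the conditional mean of $\sigma(Y+\delta)-\sigma(Y)$. By (7) and (10), the conditional mean of (2) is
$$(z+\delta)J_{\rm calm}+\big[(z+\delta)J_{\rm close}-Kz\delta\big]+\frac{\delta^2}{2r_i}.\tag{11}$$

On $[-\delta_0,\delta_0]$, the close state contributes density $\frac K2(1+\zeta u)$ to the conditional law of $Y$, where $\zeta\in\{2\beta_i,-2\beta_i,0\}$. Hence $J_{\rm close}=K(\delta-\zeta\delta^2/2)$. The bracket in (11) equals
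$$K\delta^2\big(1-\zeta(z+\delta)/2\big),$$
which is nonnegative because $\zeta=O(q)$.

For the calm state, Bayes' rule gives, for every Borel set $E$,
$$\Pr(\text{calm},\,U\in E\mid\text{message})\le(1+O(h))\Pr(\text{calm},\,U\in E).\tag{12}$$
Indeed, the likelihood ratio is at most $1$ for an alert, at most $1/(1-q)$ for no alert, and at most $1+\tau_j$ for agent $j\le3$.

The first term of (11) can be negative only if $\delta$ and $z+\delta$ have opposite signs. Suppose that $\delta=-v$ with $0<v<z$. The other case is the same with $\phi_-$ in place of $\phi_+$. We have
$$J_{\rm calm}=-2\Pr(\text{calm},\,0\le Y<v\mid\text{message}).$$
By (10), this event requires $U>0$ and $M_+<v'$, where $v'=v-\eta/2$. It is impossible if $v'\le0$. Otherwise, (12) and $\lambda=O(q)$ bound its probability by $(1+O(h))\phi_+(v')$.

By (10) again, $0<z-v\le s_i-v'$. Using the definition of $\phi_+$ and then $v\le B+1$, we obtain
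$$-(z-v)J_{\rm calm}\le(1+O(h))\frac{v'^2}{2r_i}\le(1+O(h))\Big(1-\frac{\eta}{2B+2}\Big)\frac{v^2}{2r_i}.$$
For large $C_1$, this is at most $v^2/(2r_i)$. So (11) is nonnegative. Step 1 covers $|\delta|>\delta_0$, and the scheme is a CE.

**Step 6: Cost.** By (10), $D\le d+\eta=\Lambda+O(\eta)$. Each $i\in I$ has $\mathbb Ey_i^2=O(q^2+qh^2)=O(N^{-4/3})$, and the other three agents contribute $O(h^2)$. Hence $W=O(N^{-1/3})$, which proves the bound on $L$. The bounds on the shifts and on the peak follow from (10) and $|U|\le\max\{2a,B+1\}$. ∎

## Appendix D. Proof of Theorem 3

*Overview of the proof:* The upper bound is Theorem 2. For the lower bound, we show that recommendations carry little information, and then bound $D$ from both sides. Constants depend only on the base population.

Consider any CE of a large replica. We may assume $W\le\Lambda+1$, since otherwise the lower bound holds with any $c\le1$. The CE inequalities are linear in the distribution. So randomly permuting identical agents gives another CE, with the same $W$ and the same law of $Y$. After this symmetrization,
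$$\mathbb Ey_i^2\le C\omega^2\ \text{ for all } i,\qquad\text{where } \omega=\sqrt{W/N}=O(N^{-1/2}).$$

**Step 1: Recommendations carry little information.** Let $s_i\ne0$. When $|y_i|<|s_i|$, the number $z_i$ has the sign of $s_i$, so Lemma 1(i) gives $|m_i|=\operatorname{sgn}(s_i)m_i$. When $|y_i|\ge|s_i|$, we have $|m_i|\le2+|y_i|/r_i\le Cy_i^2$.

Put $\bar\mu=\mathbb E\sigma(Y)-g$, so that $\mathbb Em_i=-\bar\mu-\mathbb Ey_i/r_i$. Then
$$0\le\mathbb E|m_i|\le\operatorname{sgn}(s_i)\,\mathbb Em_i+C\omega^2\le-\operatorname{sgn}(s_i)\,\bar\mu+C\omega .$$
Stakes of both signs occur, so $|\bar\mu|\le C\omega$. Since $|\mu_i|\le2$ and $|\mu_i|\le|m_i|+|y_i|/r_i$, we conclude that
$$\mathbb E|m_i|\le C\omega,\qquad \mathbb E\mu_i^2\le C\omega\qquad\text{whenever }s_i\neq0.\tag{13}$$

**Step 2: Deterrence requires a gap.** For $0<v<s_i$, take expectations in (4) with $\delta=-v$. By (13),
$$2(s_i-v)\Pr(0\le Y<v)\le\frac{v^2}{2r_i}+v\,\mathbb Em_i+2\,\mathbb E|y_i|\le\frac{v^2}{2r_i}+C\omega .$$

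Let $v_+$ solve $\phi_+(v_+)=p_+$. For $v\le v_+$, choose $i$ to maximize $r_i(s_i-v)$. This maximum is at least its positive value at $v_+$, so $s_i-v$ is bounded below. Therefore
$$\Pr(0\le Y<v)\le\phi_+(v)+C\omega\qquad(0<v\le v_+).$$
We also have $\Pr(Y\ge0)=p_++\bar\mu/2$. The same argument with $\delta=v$ applies to negative stakes. Thus, for all $v>0$,
$$\Pr(\pm Y\ge v)\ge\Pr(\pm Y^*\ge v)-C\omega.\tag{14}$$
Integrating over the bounded range of $Y^*$ gives $D\ge\Lambda-C\omega$.

**Step 3: A gap requires distortion.** If $s_i=0$, then $y_i\mu_i=-z_im_i-y_i^2/r_i\le0$ by Lemma 1(i). If $s_i\ne0$, then (13) and the Cauchy–Schwarz inequality give $\mathbb E[y_i\mu_i]\le C\omega^{3/2}$. By Lemma 1(iii),
$$D\le CN\omega^{3/2}.$$
For large $N$, Step 2 gives $D\ge\Lambda/2$. Hence $\omega\ge c'N^{-2/3}$ for some $c'>0$. In particular $N\omega\to\infty$, and so
$$L=D+W\ge\Lambda-C\omega+N\omega^2\ge\Lambda+\tfrac12N\omega^2\ge\Lambda+cN^{-1/3}.$$

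**Step 4: The limiting distribution.** Suppose that $L\to\Lambda$, and put $e_\pm(v)=\Pr(\pm Y\ge v)-\Pr(\pm Y^*\ge v)$ for $v>0$. By (14) and the boundedness of $Y^*$, the negative parts of $e_\pm$ have integrals $O(\omega)$, which tend to zero. Moreover,
$$(1-g)\int_0^\infty e_+(v)\,dv+(1+g)\int_0^\infty e_-(v)\,dv=D-\Lambda\le L-\Lambda\to0 .$$
So both $e_+$ and $e_-$ tend to zero in $L^1$. This gives $Y\to Y^*$ in distribution and $\mathbb E|Y|\to\mathbb E|Y^*|$. ∎
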